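# For *k*-means, the price of monotonicity is a half-exponential approximation ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact 2-means can get worse with more data. Loog, Krijthe and Bicego, who proved this, asked whether the suboptimal algorithms used in practice behave better, and whether *k*-means can be made monotonic at all. We answer both questions, for every $k\ge2$ and every fixed dimension, by determining how poorly a monotonic learner must be allowed to fit its training set. Suppose a learner's training loss on $N$ points is, in expectation over its own randomness, at most $\alpha(N)$ times the optimum. If its learning curve is nonincreasing on all distributions from some common sample size on, then $\alpha(\lceil250n\alpha(n)\rceil)$ grows at least exponentially in $n$. This rules out exact *k*-means, *k*-means++ and every other algorithm with a polynomial or quasi-polynomial ratio. The argument also covers Lloyd's algorithm, run to convergence without empty clusters. Conversely, for every nondecreasing $h$ with $h(h(n))\ge2^n$, we construct a randomized learner that has ratio $O(h(N)^{4k+39})$ for $N>k$ and is consistent and monotonic on every distribution with finite variance. Up to polynomial equivalence, the threshold for monotonicity is therefore half-exponential.

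**Keywords** Learning curve · *k*-Means clustering · *k*-Means++ · Monotonicity · Approximation ratio · Half-exponential function

## 1 Introduction

*k*-Means clustering is used throughout data analysis, but its objective is rarely minimized exactly. One runs Lloyd's algorithm (Lloyd, 1982), *k*-means++ (Arthur & Vassilvitskii, 2007) or a local search (Kanungo et al., 2004), and theory judges such methods by how close they come to the optimal training loss. This paper is about what closeness to that optimum implies for the learning curve, i.e., the expected test loss as a function of the training set size.

A learner is called monotonic if this curve does not go up. The notion goes back to the smart rules of Devroye et al. (1996). It was taken up again by Viering et al. (2019) and Loog et al. (2019), who found that empirical risk minimization can lack the property. Loog et al. (2023) brought the subject to clustering. They proved that 1-means is monotonic and that exact 2-means is not, even beyond any given sample size. The case $k>2$ was left open.

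Their discussion raises two broader issues. First, practical algorithms are suboptimal, and this might regularize them into monotonicity. Second, *k*-means might be converted into a monotonic learner, in which case they ask whether the result should still be called *k*-means. Both come down to one quantitative question: *how much of the k-means objective does a learner have to give up to be monotonic?*

### 1.1 Contributions and outline

We answer this question for all $k\ge2$ and every fixed dimension. The sacrifice is measured by the approximation ratio on the training set, taken in expectation over the learner's randomness, as for *k*-means++.

Suboptimality of the usual kind does not help. No learner with a constant, polynomial or even quasi-polynomial ratio is weakly monotonic. Neither is any learner that returns fixed points of Lloyd's algorithm without empty clusters. In particular, this settles the case $k>2$ for exact *k*-means.

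Nevertheless, there are randomized learners that are consistent and exactly monotonic on all distributions with finite variance, with no bound on the support. Our negative and positive results meet. Up to taking powers, a ratio is compatible with monotonicity precisely when its composition with itself is at least exponential.

Section 2 gives definitions and related work. Section 3 states the two theorems and proves the negative one. Section 4 proves the positive one, and Sect. 5 discusses what remains open.

## 2 Preliminaries and additional related work

### 2.1 Empirical risk minimization and *k*-means

Fix $k\ge2$ and $d\ge1$. A hypothesis is a nonempty set $C\subset\mathbb R^d$ of at most $k$ means, and $\delta(x,C)$ is the Euclidean distance from $x$ to $C$. For a distribution $D$ and a sample $S_N=(X_1,\dots,X_N)$, the risk and the empirical risk are

$$R_D(C)=\int\delta(x,C)^2\,dD(x),\qquad R_{S_N}(C)=\frac1N\sum_{l=1}^N\delta(X_l,C)^2 .$$

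We call $NR_{S_N}(C)$ the total loss. If $D$ has infinite variance, every risk is infinite and differences of risks are undefined. As in Loog et al. (2023), such distributions are left aside, so **all distributions below have finite variance**.

A learner $A$ is a measurable, possibly randomized map from samples to hypotheses. Its learning curve on $D$ is

$$E(N)=\mathbb E\,R_D(A(S_N)),\qquad S_N\sim D^N .$$

### 2.2 Idealized and practical *k*-means

**Definition 1** (ratio) A learner has ratio $\alpha\ge1$ at size $N$ if, for every sample $S$ of that size,

$$\mathbb E\,R_S(A(S))\le\alpha\min_C R_S(C),\tag{1}$$

where the expectation is over the learner's randomness.

Exact *k*-means has ratio 1, the scheme of Matoušek (2000) has ratio $1+\varepsilon$, and the local search of Kanungo et al. (2004) has ratio $9+\varepsilon$. The ratio of *k*-means++ is at most $8(\ln k+2)$, with or without subsequent Lloyd iterations (Arthur & Vassilvitskii, 2007). Lloyd's algorithm by itself has no such guarantee, so we treat it separately.

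**Definition 2** (Lloyd-stable) A learner is Lloyd-stable if it has zero loss on samples with at most $k$ distinct points, and on all other samples returns the means of a partition into $k$ nonempty groups, such that these means are distinct and every point belongs to a group with a nearest mean.

This covers Lloyd's algorithm with any initialization and any number of restarts, provided it reseeds empty groups and runs to convergence.

### 2.3 Monotonicity and half-exponential growth

The monotonicity notions are those of Loog et al. (2023).

**Definition 3** (monotonicity, consistency) A learner is *weakly monotonic* if there is an $n_0$ such that $E(N+1)\le E(N)$ for all $N\ge n_0$ and all $D$. It is *globally monotonic* if one can take $n_0=1$. It is *consistent* if $E(N)\to R_D^*:=\inf_CR_D(C)$ for all $D$.

**Definition 4** (half-exponential growth) A nondecreasing $h:\mathbb N\to\mathbb N$ is *at least half-exponential* if $h(h(n))\ge2^n$ for all $n$.

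Such a function satisfies $h(n)>n$. No quasi-polynomial $2^{(\log n)^c}$ qualifies, since a composition of two of these is again quasi-polynomial. Yet $h$ can grow more slowly than $2^{n^\varepsilon}$ for every $\varepsilon>0$. A suitable power of $\lceil 2^{2^{\sqrt{\log_2n}}}\rceil$ is an example. Half-exponential growth is also known from circuit lower bounds (Miltersen et al., 1999).

### 2.4 Monotonic learners and wrappers

Pestov (2022) constructed a consistent monotonic classifier, and Bousquet et al. (2022) showed how to make any classifier monotonic. Both rely on the 0-1 loss. Viering et al. (2020) and Mhammedi (2021) accept a new hypothesis only when the data favor it. The latter treats general bounded losses, but gives monotonicity with high probability or, in its corrected version, in expectation up to an additive term. Sellke and Yin (2025) prove monotonicity of maximum likelihood in several well-specified models. None of these results gives an exactly monotonic *k*-means learner or addresses approximation ratios.

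We use three classical facts.

* If $Q_n$ minimizes $R_{S_n}$, then $R_D(Q_n)\to R_D^*$ almost surely (Pollard, 1981, 1982).
* Call the *discrepancy* of an i.i.d. sample the supremum, over all unions of at most $k$ closed balls, of the absolute difference between empirical and true probability. These sets form a VC class, so the expected discrepancy tends to zero with the sample size, uniformly in $D$ (see Devroye et al., 1996, Chs. 12–13).
* The supremum of the running averages of nonnegative, square-integrable i.i.d. variables is square-integrable. This is Doob's inequality for reversed martingales.

## 3 Main theoretical results

**Theorem 1** *Let $k\ge2$ and $a,b\ge1$, and let the positive integers $n,N$ satisfy*

$$N\ge250an,\qquad b\le(15k)^{-4}e^{n/(2k)} .$$

*There is a distribution on $k+1$ collinear points on which every learner with ratio $a$ at size $n$ and ratio $b$ at size $N$ has*

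$$E(N)>\Big(1+\frac1{300b}\Big)E(n).$$

So one distribution defeats all learners with the given ratios. For a constant ratio, the risk rises by a constant factor, however large $n$ is.

**Corollary 1** *Let $k\ge2$.*

*(a) If a weakly monotonic learner has ratio $\alpha(N)$ at all large $N$, then for all large $n$,*

$$\alpha\big(\lceil250n\alpha(n)\rceil\big)>(15k)^{-4}e^{n/(2k)}.\tag{2}$$

*In particular, no learner with an at most quasi-polynomial ratio is weakly monotonic.*

*(b) No Lloyd-stable learner is weakly monotonic.*

The next theorem shows that the composition of $\alpha$ with itself in (2) is not an artifact of the proof.

**Theorem 2** *Let $k\ge2$ and $d\ge1$, and let $h$ be at least half-exponential. There is a randomized learner on $\mathbb R^d$ that is globally monotonic, is consistent, and has ratio $c\,h(N)^{4k+39}$ at every $N>k$. The constant $c$ depends only on $k$ and $d$.*

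**Corollary 2** *Fix $k\ge2$ and $d\ge1$. For a nondecreasing $\alpha:\mathbb N\to\mathbb N$ with $\alpha(n)>n$, the following are equivalent.*

1. *Some power of $\alpha$ is, at all large sizes, a ratio of a weakly monotonic learner.*
2. *Some power of $\alpha$ is at least half-exponential.*
3. *Some power of $\alpha$ is, at all sizes $N>k$, a ratio of a consistent, globally monotonic learner.*

### 3.1 Proof of Theorem 1

We use $k$ heavy points and one rare, distant point. For $k=2$ this is the three-point problem of Loog et al. (2023), with other parameters. The distant point is placed so that any approximate minimizer must spend a mean on it once it is observed, although it is too rare to be worth one. A learner could hide the resulting increase by doing deliberately badly at size $n$, but its ratio limits how much it can hide.

*Proof* On a line in $\mathbb R^d$, let $L=\{0,-1,\dots,-(k-1)\}$ and set

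$$M=\sqrt{8bN/k},\qquad p=\frac1{128bN},\qquad\text{so that}\qquad pM^2=\frac1{16k}.$$

Give mass $p$ to the point $M$ and mass $(1-p)/k$ to each point of $L$. The assumptions imply $n>k$ and $M\ge2$. A sample of size $n$ or $N$ misses some point of $L$ with probability at most $\varepsilon:=ke^{-n/(2k)}$, and

$$48k^3\varepsilon\le\frac1{1000b}.$$

If a sample has at most $k$ distinct points, the optimal loss is zero. By (1), the output then contains all these points almost surely.

*Size $n$.* There are four cases.

* The sample contains all of $L$ but not $M$. The output is $L$, with risk $1/(16k)$.
* It contains all of $L$ and $M$, which has probability at most $np$. Let $\nu\le n/k$ be the smallest multiplicity of a point of $L$. Putting means on the other $k$ locations gives total loss $\nu$, so the output $C$ has expected total loss at most $a\nu$. Hence $\mathbb E\sum_{x\in L}\delta(x,C)^2\le a$ and $\mathbb E\,\delta(M,C)^2\le an/k$. The expected risk is at most $a/k+pan/k\le2a/k$.
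* It contains some but not all of $L$, which has probability at most $\varepsilon$. Some mean lies in $L$, so the risk is at most $k^2+p(M+k)^2\le2k^2$.
* It contains only $M$. This case contributes at most $p^n(M+k)^2\le p^{n-1}k^2\le\varepsilon k^2$.

Adding up,

$$16k\,E(n)\le1+32anp+48k^3\varepsilon\le1+\frac2{1000b}.\tag{3}$$

*Size $N$.* The sample contains $M$ with probability

$$\pi=1-(1-p)^N\ge\frac{Np}{1+Np}\ge\frac1{129b}.$$

On such a sample the optimal total loss is at most $N/k$, so $\mathbb E\,\delta(M,C)^2\le bN/k=M^2/8$. By Markov's inequality, with probability at least $1/2$ some mean is within $M/2$ of $M$, and thus at distance at least 1 from $L$. Then either this mean is nearest to a point of $L$, or two points of $L$ share a nearest mean. In both cases $\sum_{x\in L}\delta(x,C)^2\ge1/2$. The expected risk on such a sample is therefore at least $(1-p)/(4k)\ge1/(8k)$.

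With probability at least $1-\pi-\varepsilon$, the sample contains all of $L$ but not $M$, and the risk is $1/(16k)$. Hence

$$16k\,E(N)\ge(1-\pi-\varepsilon)+2\pi\ge1+\frac6{1000b}.$$

Comparing with (3) proves the theorem. □

### 3.2 Proofs of the corollaries

*Proof of Corollary 1* For (a), apply Theorem 1 with $a=\alpha(n)$, $N=\lceil250an\rceil$ and $b=\alpha(N)$.

For (b), take $a=2k^2n$, $N=250an$ and $b=k^3N$. For large $n$ these satisfy the assumptions of Theorem 1, and $M\ge2kN$. That proof uses (1) only for samples from $L\cup\{M\}$. It thus suffices to verify (1) for samples of size $m\in\{n,N\}$ that contain all $k+1$ locations.

All copies of $M$ belong to the group with the largest mean, and that mean is at least $M/N-(k-1)>k$. Any other group has its mean within $k-1$ of every point of $L$. So no point of $L$ is grouped with $M$, and the total loss is at most $k^2m$. The optimal total loss is at least $1/2$. This gives (1) with factor $2k^2m$, which equals $a$ for $m=n$ and is at most $b$ for $m=N$. □

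*Proof of Corollary 2* Clearly 3 implies 1. By Theorem 2, 2 implies 3, since powers of $\alpha\ge2$ absorb the constant.

Assume 1, with ratio $\beta=\alpha^c$ for a positive integer $c$. By (2), $\beta(250n\beta(n))\ge e^{n/(4k)}$ for large $n$. Let $h=\beta^m$ with $m\ge\max(10,4k)$. Then $h(n)\ge250n\beta(n)$, so $h(h(n))\ge e^n$ for large $n$. Increasing $m$ takes care of the finitely many remaining $n$. □

## 4 Proof of Theorem 2

The learner has two layers. The first reads the sample in order and maintains a set of means. It gives a mean to a new point only when that point is extremely far away, and on rare occasions it considers switching to an exact *k*-means solution. This layer is consistent and has the right ratio, but its risk may increase.

We bound all future increases by the expectation of a statistic of just the first $k+1$ points. The second layer adds this amount to the risk in advance and removes it as the increases occur. The ratio forbids doing so when these $k+1$ points lie at exponentially different scales. That part is instead absorbed by an exponentially small decrease, which the first layer makes at every step.

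Deliberately worsening a learner to pay for later mistakes is an idea of Bousquet et al. (2022). The guarded switches are in the spirit of the wrappers of Sect. 2.4. The replacement rule resembles the incremental *k*-center algorithm of Charikar et al. (2004), and the cones in Lemma 4 are the device of Stone (1977).

### 4.1 A lazy learner and its reserve

For a tuple $S$, let $s(S)$ be the largest $t$ such that some $k+1$ entries are pairwise at distance at least $t$. Set $s(S)=0$ if there are fewer than $k+1$ entries. The sequence $s_n:=s(S_n)$ is nondecreasing. Among $k+1$ points, two share a nearest mean, so

$$\min_CR_{S_n}(C)\ge\frac{s_n^2}{2n}.\tag{4}$$

Let $\operatorname{gap}C$ be the smallest distance between two means if $|C|=k$, and $0$ otherwise.

Partition $\mathbb R^d$ into a finite number $\Gamma$ of Borel cones such that $\langle y,z\rangle\ge\frac34\|y\|\|z\|$ whenever $y$ and $z$ lie in the same cone. Put

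$$\gamma=\frac1{4k\Gamma},\qquad c_1=\frac{1440}\gamma,\qquad c_2=\frac\gamma{32d^2},\qquad c_3=\frac1{8\,(8+2k(k+1))}.$$

Fix an integer $\Lambda\ge2$ with

$$20k(k+1)\,c_1\Lambda^{-1/2}\le c_2/8,\tag{5}$$

and define

$$K_n=\Lambda n^{2k+10}\min\{h(n)^7,2^n\},\qquad\sigma_n=c_2\,2^{-n}K_n^{-2}.$$

For every integer $i\ge\Lambda$, we need the following objects.

* Let $J_i=\lfloor i^{1/(2k+6)}\rfloor$, $\rho_i=J_is_{J_i}$ and $\tau_i=(K_i+1)\rho_i$.
* Let $Q_i$ be the set of group means of an optimal partition of $S_{J_i}$ into at most $k$ groups. It minimizes $R_{S_{J_i}}$.
* Let $t_i>i$ be deterministic integers, strictly increasing in $i$, such that the discrepancy $Z_i$ of $X_{J_i+1},\dots,X_{t_i}$ satisfies $\mathbb EZ_i\le(iK_i)^{-2}$ for every $D$.
* Let coin $i$ show heads with probability $1/i$, independently of everything else.

Ties are broken by fixed measurable rules throughout.

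**Definition 5** (first layer) Let $C_1=\{X_1\}$. Step $n$ produces $C_{n+1}$ from $C_n$. It is a *test step* if $n=t_i$ for some $i\ge\Lambda$ and

$$\rho_i>0,\qquad\operatorname{diam}(C_n\cup S_{J_i})\le\rho_i,\qquad\operatorname{diam}S_n\le ns_n.\tag{6}$$

All other steps are *ordinary*. Set $\delta_n=\delta(X_{n+1},C_n)$ and

$$(r_n,\kappa_n)=\begin{cases}(\rho_i,\;K_i)&\text{in a test step,}\\(\max\{\operatorname{gap}C_n,s_n\},\;K_n)&\text{in an ordinary step.}\end{cases}$$

The first applicable rule below determines $C_{n+1}$.

1. *Swap.* If $\delta_n>\kappa_nr_n$, add $X_{n+1}$ to $C_n$. If $|C_n|=k$, also take a closest pair in $C_n$ and remove its member that is farther from $X_1$.
2. *Switch.* In a test step, compare $Q_i$ and $C_n$ by the average of $\min\{\delta(X_l,\cdot),\tau_i\}^2$ over $J_i<l\le n$. If the average for $Q_i$ is no larger and coin $i$ shows heads, set $C_{n+1}=Q_i$.
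3. *Keep.* Set $C_{n+1}=C_n$.

In every step, $r_n\ge\operatorname{gap}C_n$ and $1\le\kappa_n\le K_n$.

From here on, write $s=s_{k+1}$ and $\Delta=\operatorname{diam}S_{k+1}$ for the smallest and largest distance among the first $k+1$ points. Define the *charges* $f_m$, the *outstanding charge* $B_n$ and the *reserve* $G_n$ by

$$f_m=c_1\Big(m^{k+3}\min\{s,\Delta/K_m\}^2+m^{-3/2}s^2\,\mathbf 1\{m\ge\Lambda\}\Big),$$

$$B_n=\sum_{m\ge n}f_m+\sum_{i\ge\Lambda:\;t_i\ge n}f_i,\qquad G_n=B_n\,\mathbf 1\{\Delta\le4^nK_n^4s\}.$$

**Definition 6** (the learner) For $N\le k$, output $\{X_1\}$. For $N>k$, let

$$\eta_N=\frac{c_3\sigma_Ns^2}{(\operatorname{diam}S_N)^2}\quad\text{if }G_N>0,\qquad\eta_N=0\quad\text{otherwise.}$$

With probability $1-\eta_N$, output $C_N$. With probability $\eta_N$, output the single mean $X_1\pm\sqrt{G_N/\eta_N}\,e_1$, where $e_1$ is a fixed unit vector and the sign is uniformly random.

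This is well defined, since $G_N>0$ implies $s>0$. Let $R$ be either $R_D$ or $R_{S_N}$. The random sign cancels the cross term, so averaging $R$ over this last randomization gives exactly

$$(1-\eta_N)R(C_N)+\eta_NR(\{X_1\})+G_N.\tag{7}$$

### 4.2 Six preparatory lemmas

Lemmas 1 and 2 are geometric, and Lemma 3 introduces the scale on which gains and losses are compared. Lemma 4 analyzes a single swap. Lemma 5 bounds the reserve and is the only place where $h(h(n))\ge2^n$ is needed in full. Lemma 6 shows that the charges cover every increase of the first layer.

**Lemma 1** *For all $n$, the set $C_n$ lies in the convex hull of $S_n$, and*

$$\min\{r_n,\delta_n\}\le3ns_{n+1},\qquad\max_{l\le n}\delta(X_l,C_n)\le2n^2K_ns_n.$$

*Proof* Each mean is a sample point or belongs to a set $Q_i$ adopted in an earlier test step. This gives the first claim. By (6) and $\rho_i\le ns_n$, it also shows that each mean is within $ns_n$ of a point of $S_n$.

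In a test step, $r_n=\rho_i\le ns_n$. In an ordinary step, it suffices to bound $t=\min\{\operatorname{gap}C_n,\delta_n\}$. If $t>2ns_n$, then $|C_n|=k$. Replace each mean by a sample point within $ns_n$ of it and add $X_{n+1}$. This gives $k+1$ entries of $S_{n+1}$ at pairwise distances at least $t-2ns_n$. So in any case $t\le2ns_n+s_{n+1}\le3ns_{n+1}$.

Let $u_n=\max_{l\le n}\delta(X_l,C_n)$, so $u_1=0$. In a swap, $r_n<\delta_n$, and hence $u_{n+1}\le u_n+r_n\le u_n+3ns_{n+1}$. Without a swap,

$$\delta_n\le\kappa_n\min\{r_n,\delta_n\}\le3nK_ns_{n+1}.$$

Keeping gives $u_{n+1}=\max\{u_n,\delta_n\}$, and switching gives $u_{n+1}\le\delta_n+\operatorname{diam}S_n\le\delta_n+ns_n$. Thus $u_{n+1}\le u_n+4nK_ns_{n+1}$ in all cases, and summing proves the last claim. □

**Lemma 2** *If $S\sim D^{m+1}$ and $K>0$, then*

$$\mathbb E\min\{s(S),\operatorname{diam}S/K\}^2\le16m^{k+1}\,\mathbb E\min\{s,\Delta/K\}^2 .$$

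*Proof* Suppose $s(S)>0$, and let $T$ be a $(k+1)$-subtuple with $s(T)=s(S)$. We claim that $T$ can be chosen with $\operatorname{diam}T\ge\frac14\operatorname{diam}S$. If it fails this, pick an entry $y$ of $S$ at distance at least $\frac12\operatorname{diam}S$ from the first entry of $T$. Then $y$ is farther than $\frac14\operatorname{diam}S>s(T)$ from every entry of $T$, so replacing one entry by $y$ proves the claim.

Now bound the contribution of $T$ by the sum over all $\binom{m+1}{k+1}\le m^{k+1}$ subtuples, each of which is distributed as $S_{k+1}$. □

Fix $D$ and abbreviate $R=R_D$. For the analysis, place the origin at a coordinatewise median of $D$, and let $\mu=\mathbb E\|X_1\|$. All error terms will be measured against $\mu^2$, which can be arbitrarily smaller than the variance.

**Lemma 3** *We have $\mathbb E[s\Delta]\le2k(k+1)\mu^2$ and, for all $n$,*

$$\mathbb E\Big[\Big(\int\delta(x,C_n)\,dD(x)\Big)^2\Big]\ge\frac{2^{-n}\mu^2}{4d^2}.$$

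*Proof* Among the $k+1\ge3$ points, $\Delta$ is at most twice the largest norm and $s$ is at most twice the second largest. So $s\Delta\le4\sum_{j<l\le k+1}\|X_j\|\|X_l\|$, which gives the first claim.

For the second, some signed coordinate vector $u$ has $\mathbb E\langle u,X_1\rangle_+\ge\mu/(2d)$. With probability at least $2^{-n}$, all of $S_n$ lies in the half-space $\langle u,\cdot\rangle\le0$. By Lemma 1, so does $C_n$, and then $\delta(x,C_n)\ge\langle u,x\rangle_+$ for every $x$. □

**Lemma 4** *Fix a hypothesis $C$, a number $r\ge\operatorname{gap}C$ and $\kappa\ge1$. Let $X\sim D$ and $\delta=\delta(X,C)$. Let $C^+$ be the result of swapping $X$ into $C$ if $\delta>\kappa r$, and $C^+=C$ otherwise. With*

$$v=\mathbb E[\delta\,\mathbf 1\{\delta>\kappa r\}],\qquad w=\mathbb E\min\{r,\delta/\kappa\}^2,$$

*we have*

$$\mathbb ER(C^+)-R(C)\le\frac{10}\gamma w-\frac\gamma4v^2-\frac\gamma{8\kappa^2}(\mathbb E\delta)^2.$$

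*Proof* We first bound the gain from adding $X$. Split the set $\{x:\delta(x,C)>\kappa r\}$ into at most $k\Gamma$ cells $W$, according to the nearest mean $c$ and the cone containing $x-c$. If $x$ and $y$ share a cell and $\delta(x,C)\le\delta(y,C)$, then

$$\delta(y,C)^2-\|y-x\|^2=2\langle x-c,y-c\rangle-\|x-c\|^2\ge\tfrac12\,\delta(x,C)\,\delta(y,C).$$

Integrate over such pairs, with $x$ the new point and $y$ the test point. By symmetry and Cauchy–Schwarz, the expected gain is at least

$$\frac14\sum_W\big(\mathbb E[\delta\,\mathbf 1\{X\in W\}]\big)^2\ge\gamma v^2 .$$

Removing a member of a closest pair increases every distance by at most $r$, and so increases the risk by at most $r^2+2r\,\mathbb E\delta$. Let $q=\mathbb P(\delta>\kappa r)$ and $v'=\mathbb E\delta-v$. The definitions give

$$qr^2\le w,\qquad qr\le\sqrt w,\qquad qr\le v/\kappa,\qquad v'\le\kappa\sqrt w.$$

The expected change in risk is therefore at most

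$$qr^2+2qr(v+v')-\gamma v^2\le w+4v\sqrt w-\gamma v^2\le\Big(1+\frac8\gamma\Big)w-\frac\gamma2v^2 .$$

Finally, $(\mathbb E\delta)^2\le2v^2+2\kappa^2w$ implies $v^2\ge(\mathbb E\delta)^2/(2\kappa^2)-w$. Apply this to half of the last term, and use $1+8/\gamma+\gamma/4\le10/\gamma$. □

**Lemma 5** *There is a constant $c_4$, depending only on $k$ and $d$, such that for all $n$,*

$$\mathbb EB_n\le\frac{c_2\mu^2}8,\qquad0\le\mathbb EB_n-\mathbb EG_n\le\frac{\sigma_n\mu^2}8,\qquad G_n\le c_4\,h(n)^{k+4}s^2 .$$

*Moreover, $\mathbb EB_n\to0$.*

*Proof* We have $\min\{s,\Delta/K_m\}^2\le s^{3/2}\Delta^{1/2}\Lambda^{-1/2}m^{-k-5}$. Together with $s\le\Delta$ and $\sum_{m\ge\Lambda}m^{-3/2}\le3\Lambda^{-1/2}$, this gives

$$B_n\le2\sum_{m\ge1}f_m\le10c_1\Lambda^{-1/2}s^{3/2}\Delta^{1/2}.\tag{8}$$

Since $s^{3/2}\Delta^{1/2}\le s\Delta$, the first claim follows from Lemma 3 and (5). Dominated convergence gives $\mathbb EB_n\to0$. If $\Delta>4^nK_n^4s$, then $s^{3/2}\Delta^{1/2}\le2^{-n}K_n^{-2}s\Delta$, and the second claim follows in the same way.

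For the third claim we may assume $\Delta\le4^nK_n^4s$. As $K_n\le\Lambda n^{2k+10}2^n$, we then have $\Delta\le c'2^{7n}s$, with $c'$ depending only on $k$ and $d$. For $m\ge7h(n)$,

$$h(m)^7\ge h(h(n))^7\ge2^{7n}\qquad\text{and}\qquad2^m\ge2^{7n},$$

so $\Delta/K_m\le c's\,m^{-2k-10}$. These charges sum to at most a constant times $s^2$. Each charge with $m<7h(n)$ is at most $2c_1m^{k+3}s^2$. The first inequality in (8) completes the proof. □

**Lemma 6** *The sequence $U(n)=\mathbb ER(C_n)+\mathbb EB_n$ satisfies*

$$U(n+1)\le U(n)-\sigma_n\mu^2\quad\text{for all }n,\qquad\text{and}\qquad U(2)\le\mathbb ER(C_1).$$

*Proof* All expectations are finite by Lemmas 1 and 5. Condition on $S_n$ and the coins of earlier steps. This fixes $C_n$, $r_n$, $\kappa_n$, the type of step $n$, and the outcome of the comparison in rule 2. Let $v_n$ and $w_n$ be the quantities of Lemma 4 for $(C_n,r_n,\kappa_n)$. That lemma bounds the conditional expected change in risk, apart from the effect of a switch.

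*Switches.* Consider a test step $n=t_i$. Because

$$\min\{\delta(x,C),\tau\}^2=\int_0^\tau2t\,\mathbf 1\{\delta(x,C)>t\}\,dt,$$

each average in rule 2 is within $\tau_i^2Z_i$ of the corresponding integral under $D$.

By (6), $\delta(x,Q_i)\le\delta(x,C_n)+\rho_i$ for all $x$. The truncated parts of the two losses therefore satisfy

$$(\delta(x,Q_i)^2-\tau_i^2)_+-(\delta(x,C_n)^2-\tau_i^2)_+\le3\rho_i\,\delta(x,C_n)\,\mathbf 1\{\delta(x,C_n)>K_i\rho_i\}.$$

So whenever the comparison favors $Q_i$, we have $R(Q_i)-R(C_n)\le3\rho_iv_n+2\tau_i^2Z_i$. A switch has conditional probability at most $1/i$, and thus adds at most

$$\frac{3\rho_iv_n+2\tau_i^2Z_i}i\le\frac\gamma4v_n^2+\frac{9\rho_i^2}{\gamma i^2}+2\tau_i^2Z_i.\tag{9}$$

The first term on the right is cancelled by the term $-\gamma v_n^2/4$ in Lemma 4. Summing over subtuples gives $\mathbb E\rho_i^2\le J_i^{k+3}\,\mathbb Es^2\le i^{1/2}\,\mathbb Es^2$. Since $\rho_i$ and $Z_i$ are independent,

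$$\mathbb E[\tau_i^2Z_i]\le4K_i^2\,\mathbb E\rho_i^2\;\mathbb EZ_i\le4i^{-3/2}\,\mathbb Es^2.\tag{10}$$

Hence the last two terms of (9) have total expectation at most $c_1i^{-3/2}\,\mathbb Es^2$.

*The term $w_n$ in ordinary steps.* Lemma 1 and $\delta_n\le\operatorname{diam}S_{n+1}$ give

$$\min\{r_n,\delta_n/K_n\}\le3n\min\{s_{n+1},\operatorname{diam}S_{n+1}/K_n\}.$$

By Lemma 2,

$$\frac{10}\gamma\,\mathbb E[w_n\mathbf 1\{\text{ordinary}\}]\le c_1n^{k+3}\,\mathbb E\min\{s,\Delta/K_n\}^2\le\mathbb Ef_n .$$

*The term $w_n$ in test steps.* Let $n=t_i$ and $S'=(X_1,\dots,X_{J_i},X_{n+1})$. In a test step, $\rho_i\le J_is(S')$ and

$$\delta_n\le\|X_{n+1}-X_1\|+\rho_i\le2J_i\operatorname{diam}S'.\tag{11}$$

By Lemma 2 and $J_i\le i$,

$$\frac{10}\gamma\,\mathbb E[w_n\mathbf 1\{\text{test}\}]\le c_1i^{k+3}\,\mathbb E\min\{s,\Delta/K_i\}^2 .$$

Together with the remaining cost of switching, this is at most $\mathbb Ef_i$.

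*Conclusion.* By Lemma 3 and $\kappa_n\le K_n$, the last term of Lemma 4 has expectation at most $-\sigma_n\mu^2$. Altogether,

$$\mathbb ER(C_{n+1})-\mathbb ER(C_n)\le\mathbb Ef_n+\sum_{i:\,t_i=n}\mathbb Ef_i-\sigma_n\mu^2=\mathbb EB_n-\mathbb EB_{n+1}-\sigma_n\mu^2,$$

which is the first claim.

Step 1 is ordinary and has $r_1=0$, so Lemma 4 also applies to it with $\kappa=1$ and $w=0$. With Lemma 3, this yields $\mathbb ER(C_2)\le\mathbb ER(C_1)-c_2\mu^2/2$. Since $\mathbb EB_2\le c_2\mu^2/8$, the second claim follows. □

### 4.3 Finalizing the proof

*Proof of Theorem 2* We verify the three properties for the learner of Definition 6.

**Ratio.** Let $N>k$. By (7) and Lemmas 1 and 5, the expected empirical risk on any fixed sample is at most

$$4N^4K_N^2s_N^2+s^2+c_4h(N)^{k+4}s^2 .$$

We have $s\le s_N$, $N<h(N)$ and $K_N\le\Lambda h(N)^{2k+17}$. With (4), this gives ratio $c\,h(N)^{4k+39}$.

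**Monotonicity.** Let $N>k$ and $\Delta_N=\operatorname{diam}S_N$. Since $C_N$ lies in the convex hull of $S_N$,

$$|R(\{X_1\})-R(C_N)|\le\Delta_N\,(2\mu+2\|X_1\|+\Delta_N).$$

Using $s\le\Delta_N$, then $s\le\|X_2\|+\|X_3\|$ and Lemma 3, we get

$$\mathbb E\big[\eta_N|R(\{X_1\})-R(C_N)|\big]\le c_3\sigma_N\,\mathbb E\big[2s\mu+2s\|X_1\|+s^2\big]\le\frac{\sigma_N\mu^2}8 .$$

Together with (7) and Lemma 5, this shows that

$$|E(N)-U(N)|\le\frac{\sigma_N\mu^2}4\qquad(N>k).\tag{12}$$

As $\sigma_N$ is decreasing, Lemma 6 gives $E(N+1)\le E(N)-\sigma_N\mu^2/2$ for all $N>k$. On $1\le N\le k$ the curve is constant and equal to $\mathbb ER(C_1)$. For the one remaining step, (12) and Lemma 6 give

$$E(k+1)\le U(k)\le U(2)\le\mathbb ER(C_1)=E(k).$$

**Consistency.** By (12) and $\mathbb EB_N\to0$, it suffices to show that $\mathbb ER(C_n)\to R_D^*$. We first prove almost sure convergence.

If the support of $D$ has at most $k$ points, then $s_n=0$ for all $n$. By Lemma 1, $C_n$ contains the sample, so eventually $R(C_n)=0$.

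Otherwise, almost surely there is an $s_*>0$ with $s_n\ge s_*$ for all large $n$. Finite variance implies that, almost surely, $\operatorname{diam}S_n=o(\sqrt n)$ and $\|X_{t_i+1}\|=o(\sqrt i)$. A late swap in an ordinary step requires $\operatorname{diam}S_{n+1}>K_ns_n\ge ns_*$. By (11), a late swap in a test step requires $\|X_{t_i+1}-X_1\|>(K_i-1)\rho_i\ge is_*$. So there are only finitely many swaps.

If there are infinitely many switches, then eventually $C_n=Q_{i(n)}$ with $i(n)\to\infty$, and Pollard's theorem gives $R(C_n)\to R_D^*$.

If there are finitely many, $C_n$ eventually equals a fixed set $C_\infty$. Then (6) holds at $n=t_i$ for all large $i$, because the diameters in it are $o(\sqrt{J_i})$ and $o(\sqrt n)$, while their bounds grow at least linearly in $J_i$ and $n$. Since $\sum1/i=\infty$, infinitely many coins show heads. The comparison must therefore favor $C_\infty$ for infinitely many $i$, and for these,

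$$\int\min\{\delta(x,C_\infty),\tau_i\}^2\,dD(x)\le R(Q_i)+2\tau_i^2Z_i .$$

The bounds (10) are summable, so $\tau_i^2Z_i\to0$ almost surely. Also $\tau_i\to\infty$ and $R(Q_i)\to R_D^*$. Hence $R(C_\infty)=R_D^*$.

It remains to pass to expectations. A swap never increases $\delta(X_1,C_n)$. As $Q_i$ consists of group means of $S_{J_i}$, we have $\delta(X_1,Q_i)\le J_i^{-1}\sum_{l\le J_i}\|X_l-X_1\|$. So for all $n$,

$$\delta(X_1,C_n)\le H:=\|X_1\|+\sup_J\frac1J\sum_{l\le J}\|X_l\| ,$$

and $\mathbb EH^2<\infty$ by Doob's inequality. Thus $R(C_n)\le2R(\{X_1\})+2H^2$, and dominated convergence completes the proof. □

## 5 Discussion and conclusion

The nonmonotonicity that Loog et al. (2023) found for exact 2-means does not come from optimizing too well. For every $k\ge2$ it is shared by all learners whose expected training loss stays within a quasi-polynomial factor of the optimum, and by all Lloyd-stable ones. At the same time, the *k*-means risk does admit consistent, exactly monotonic learners on all distributions with finite variance. As to whether such a learner is still *k*-means: it can have the same limiting risk, but its worst-case training loss must exceed the optimum by a factor that is half-exponential up to powers.

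The case $k=1$ is sharply different, since there ratio 1 is compatible with monotonicity. With a single mean, an outlier only shifts the solution. With two or more, it can take a mean away from the rest of the data. Blanchard et al. (2025) identify this same mechanism as a cause of inconsistency under infinite variance.

Our results have limits. In Theorem 1 the distribution depends on the sample sizes, as the definition of weak monotonicity permits, and algorithms whose guarantee holds only with some probability are not covered. The learner of Theorem 2 locates the threshold but is not meant for practical use, and we prove no convergence rate for it. It also relies on the ratio being an expectation, because it realizes its reserve through a rare, very poor output.

This leaves two natural questions. Theorem 1 applies to deterministic learners too, but we do not know whether they can attain the same threshold. We also do not know whether the constant in Theorem 2 can be made independent of the dimension.
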